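# Approximating Optimal Tree and Hyperbolic Embeddings for Large Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding data in a tree, a hierarchy or a hyperbolic space is a basic task in representation learning. The best embedding of a large dataset is too expensive to compute, so it is natural to judge a geometry by how well it fits small subsamples. Property testing justifies this when the fit is exact. We settle the case of arbitrary data, up to logarithmic factors. If $\mathrm{Opt}$ is the smallest average loss of a tree metric on the dataset, then the optimum on $n$ random objects estimates $\mathrm{Opt}$ with expected error $\tilde O(\sqrt{\mathrm{Opt}/n})$, and we give matching lower bounds. The same rate holds for ultrametrics and, with a factor polynomial in the dimension, for Euclidean and hyperbolic embeddings. It does not depend on the size of the dataset, the range of the distances or the curvature, and it allows discontinuous losses. We also show that any fit of the subsample extends greedily to the whole dataset with almost no increase in average loss. As a consequence, we obtain tolerant testers for tree metrics and ultrametrics with nearly optimal sample size.

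**Keywords:** Hyperbolic embeddings; out-of-sample extension; subsampling; tolerant testing; tree metrics.

## 1 Introduction

Many learning methods represent objects as points of a simple metric space. Ultrametrics encode hierarchical clusterings and tree metrics encode phylogenies (Ailon and Charikar, 2011). Hyperbolic spaces are used for taxonomies and networks (Nickel and Kiela, 2017). In each case, the smallest achievable loss measures how well the geometry describes the data.

This quantity is hard to obtain. Reading all dissimilarities takes quadratic time, and the fitting problems are typically NP-hard. In practice, tree-likeness is therefore assessed on random subsamples (Khrulkov et al., 2020). It is not clear that the optimal loss survives subsampling. An embedding has free parameters for every object, so a fit of $n$ objects has as many parameters as there are samples, and it provides no rule for placing the others.

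We ask how many objects are needed to estimate the optimal loss. When the loss counts the dissimilarities that must be changed, this is the *distance approximation* problem of Parnas et al. (2006) for tree metrics and ultrametrics. To our knowledge, no bound independent of the size of the dataset was known for it.

### 1.1 Related Work

Parnas and Ron (2003) showed that $\mathrm{poly}(1/\epsilon)$ objects distinguish exact tree metrics and ultrametrics from data in which an $\epsilon$ fraction of entries must be changed. Bao et al. (2025) reduced this to $\tilde O(1/\epsilon)$, which is the closest earlier result; see also Krauthgamer and Sasson (2003) and the preprint *Testing Hyperbolic Metrics Optimally* (2026). A tester that reads $n^2$ uniformly distributed entries automatically tolerates a corrupted fraction of order $n^{-2}$. This separates distance $\epsilon$ from distance about $\epsilon^2$, but not from $\epsilon/2$. Average Gromov hyperbolicity has a similar limitation: it controls the error of the best tree only up to a square root (Chatterjee and Sloman, 2021; Yim, 2026).

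For dense constraint satisfaction problems, subsampling preserves the optimum (Goldreich et al., 1998; Alon et al., 2003; Barak et al., 2011). Recent work achieves sample size $O(\epsilon^{-2})$ for fixed alphabets (Bei and Wu, 2026; see also Bender and Krauthgamer, 2026), and polylogarithmic dependence on the alphabet size for large arity (Bernasconi et al., 2026). For dense graphs, Carenini and Seth (2026) convert testers into distance estimators. These results concern finite alphabets. In our problem the positions are real, and rounding them can change every term of a discontinuous loss.

In statistics, Davison and Austern (2023) and Trosset and Priebe (2024) study large-sample limits of network embeddings and multidimensional scaling, for particular continuous losses.

### 1.2 Contributions

- We prove that subsampling estimates the optimal loss at rate $\tilde O(\sqrt{\mathrm{Opt}/n})$ in four geometries (Theorem 7). The result covers all bounded unimodal pair losses, as well as triplet and quartet losses.
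- We prove that any fit of the subsample can be extended to all $N$ objects with nearly the same average loss, using $O(nN)$ further queries (Theorem 6).
- We prove that both the bias and the resulting sample size are optimal up to logarithmic factors (Theorem 8).

Our extension procedure is the stepwise addition heuristic of phylogenetics (Farris, 1972). Mathieu and Schudy (2008) analyzed greedy completion in random order for Max-Cut. Our analysis combines Maurey's empirical method (Pisier, 1981) and chaining with sign-pattern counting in the style of Goldberg and Jerrum (1995). It also uses a ghost sample for a sample-dependent class, as in Cannon et al. (2002).

### 1.3 Outline

Section 2 defines the geometries, the losses and the extension procedure. Section 3 states the upper and lower bounds, Section 4 gives applications, and Section 5 discusses what remains open. Technical proofs are in the supplementary materials.

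## 2 Embeddings and their Losses

Throughout, $\mathcal X$ is a set of $N$ objects. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides logarithmic factors that do not depend on $N$.

### 2.1 Geometries

A *geometry* $\mathcal G$ assigns to each finite set $S$ a family $\mathcal G(S)$ of pseudometrics on $S$, called *fits*. We consider four geometries, each with a strictly increasing function $\kappa$.

| Geometry | Fits $\rho$ | $\kappa(t)$ |
|---|---|---|
| Ultrametric | $\rho(x,y)\le\max\{\rho(x,z),\rho(z,y)\}$ for all $x,y,z$ | $t$ |
| Tree | induced by a map to a tree with nonnegative edge lengths | $t$ |
| Euclidean | induced by a map to $\mathbb R^d$ | $t^2$ |
| Hyperbolic | induced by a map to $\mathbb H^d$, of fixed curvature $-1/R^2$ | $\cosh(t/R)$ |

Distinct objects may share a position. We set $d=1$ in the first two cases, and we call the numbers $\kappa(\rho(x,y))$ the *$\kappa$-distances*.

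An *extension* of $\rho\in\mathcal G(S)$ is a fit $\gamma\in\mathcal G(S\cup\{*\})$ that agrees with $\rho$ on $S$, where $*$ is a new symbol.

### 2.2 Losses

Fix $r\in\{2,3,4\}$. The dataset specifies a loss $\ell_e:\mathcal G(e)\to[0,1]$ for each $r$-subset $e\subseteq\mathcal X$. For $S\subseteq\mathcal X$, put
$$
L_S(\rho)=\binom{|S|}{r}^{-1}\sum_{e\subseteq S}\ell_e(\rho|_e),\qquad \mathrm{Opt}(S)=\inf_{\rho\in\mathcal G(S)}L_S(\rho),
$$
and write $\mathrm{Opt}=\mathrm{Opt}(\mathcal X)$.

**Definition.** The losses are *admissible* if, for every $e$ and every $\theta\in[0,1]$, whether $\ell_e(\rho)>\theta$ is determined by the signs, in $\{-,0,+\}$, of three affine functions of the $\kappa$-distances. These functions may depend arbitrarily on $e$ and $\theta$.

We assume admissibility from now on. It covers the following examples.

- **Unimodal pair losses.** These are functions of $\rho(x,y)$ whose sublevel sets are intervals. Given dissimilarities $\delta$, they include the *Hamming loss* $\mathbf 1\{\rho(x,y)\ne\delta(x,y)\}$ and the losses $\min\{1,|\rho(x,y)-\delta(x,y)|^p\}$. They also include monotone link prediction losses, and the zero loss for missing pairs.
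- **Triplet losses.** These are functions of the ordering of the three distances in a triple, as in ordinal embedding. The cost of Dasgupta (2016) is an affine function of a sum of such losses, since $z$ lies below the lowest common ancestor of $x$ and $y$ exactly when $\rho(x,z)\le\rho(x,y)$.
- **Quartet losses.** In the tree geometry, these are functions of the ordering of the three sums of the form $\rho(w,x)+\rho(y,z)$.

**Remark.** Some condition on the losses is necessary. Give each $n$-subset $S$ its own number $t_S>0$. Let $\ell_{xy}=0$ if $\rho(x,y)=t_S$ for some $S\ni x,y$, and $\ell_{xy}=1$ otherwise. Every $n$-subset then has a perfect ultrametric fit. However, an ultrametric on $\mathcal X$ takes at most $N-1$ positive values, so $\mathrm{Opt}\ge1-n^2/N$.

### 2.3 Stepwise Addition

Fix a subsample size $n$ with $r\le n\le N$. A *test* on $S$ is a pair $\omega=(f,\theta)$, where $f$ is an $(r-1)$-subset of $S$ and $\theta\in\{0,\frac1n,\dots,\frac{n-1}n\}$. Let $P_S$ denote the uniform distribution on tests, as well as expectation under it.

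For an object $u\in\mathcal X$ and an extension $\gamma$ of a fit of $S$, define
$$
g_{u,\gamma}(f,\theta)=\mathbf 1\{u\notin f\text{ and }\ell_{f\cup\{u\}}(\gamma|_{f\cup\{*\}})>\theta\},
$$
where $*$ plays the role of $u$. We say that $\gamma$ *fails* the test if this equals one. The procedure has two steps.

1. Order the objects uniformly at random as $x_1,\dots,x_N$, and let $S_t=\{x_1,\dots,x_t\}$. Choose $\rho_n\in\mathcal G(S_n)$ by any method that does not use the order of the remaining objects.
2. For $t=n,\dots,N-1$, draw $m_t=\lceil n\sqrt{N/t}\rceil$ independent tests from $P_{S_t}$. Let $\rho_{t+1}$ be an extension of $\rho_t$ by $u=x_{t+1}$ that fails as few of them as possible.

The second step uses $\sum_t m_t\le4nN$ tests.

## 3 Subsampling for Optimal Embeddings

Let $S^{(1)},\dots,S^{(B)}$ be independent uniform $n$-subsets of $\mathcal X$, and let
$$
\bar L=\frac1B\sum_{j=1}^B\mathrm{Opt}(S^{(j)}).
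$$
For any $\rho\in\mathcal G(\mathcal X)$, the average $U=\frac1B\sum_jL_{S^{(j)}}(\rho)$ satisfies $U\ge\bar L$ and $\mathbb EU=L_{\mathcal X}(\rho)$. Hence
$$
\mathbb E|\bar L-L_{\mathcal X}(\rho)|\le\underbrace{\sqrt{\operatorname{Var}U}}_{\text{variance}}+\underbrace{L_{\mathcal X}(\rho)-\mathbb E\,\mathrm{Opt}(S_n)}_{\text{bias}}.\tag{1}
$$
We bound both terms and then let $L_{\mathcal X}(\rho)$ decrease to $\mathrm{Opt}$.

### 3.1 Upper Bounds

**Variance.** The first term concerns a fixed fit and is elementary.

**Lemma 1.** For every $\rho\in\mathcal G(\mathcal X)$, we have $\operatorname{Var}L_{S_n}(\rho)\le CL_{\mathcal X}(\rho)/n$.

**Bias.** We show that inserting a new object costs little more than the average loss of the objects already placed. For $\rho\in\mathcal G(S)$, define the *insertion cost*
$$
b_{S,\rho}(u)=\min_\gamma P_Sg_{u,\gamma},\qquad u\in\mathcal X,
$$
where $\gamma$ ranges over the extensions of $\rho$.

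This function has too many parameters for a direct generalization bound. However, $m$ tests approximate it to accuracy about $m^{-1/2}$, and the approximation can be described with about $m$ bits. These two effects balance at every scale. We begin with the count.

**Lemma 2.** Fix tests $\omega_j=(f_j,\theta_j)$ for $j\le m$, and let $A=\bigcup_jf_j$. For $\rho\in\mathcal G(A)$, put
$$
\Sigma_u(\rho)=\{(g_{u,\gamma}(\omega_j))_{j\le m}:\gamma\text{ is an extension of }\rho\}.
$$

1. For all $u$ and $\rho$, we have $|\Sigma_u(\rho)|\le(2m)^{Cd}$.
2. For any set $W$ of $w$ objects, the family $(\Sigma_u(\rho))_{u\in W}$ takes at most $(2mw)^{Cd^2m}$ values as $\rho$ varies.

The first bound controls the accuracy of sampling tests.

**Lemma 3.** Fix $S,\rho,u$, and put $b=b_{S,\rho}(u)$. Draw $m$ independent tests from $P_S$. Let $\hat\gamma$ be an extension that fails the smallest fraction of them, and call this fraction $\hat b$. With $v_m=Cd\log(2m)/m$,
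$$
\mathbb E(\hat b-b)^2\le v_mb,\qquad \sqrt{\mathbb E\,P_Sg_{u,\hat\gamma}}\le\sqrt b+\sqrt{v_m}.
$$

The second bound then gives an estimate that is uniform over all fits.

**Lemma 4.** Let $W\subseteq\mathcal X$ have size $w\ge n$, and let
$$
\mathcal B_W=\{b_{S,\rho}:S\subseteq W,\ |S|\ge r,\ \rho\in\mathcal G(S)\}.
$$
For distinct $u_1,\dots,u_s\in W$ and independent uniform signs $\sigma_i$,
$$
\mathbb E\sup_{b\in\mathcal B_W}\frac{\big(\sum_i\sigma_ib(u_i)\big)^2}{\sum_ib(u_i)}\le Cd^3\log^4w,
$$
with the convention $0/0=0$.

Let $\tilde L$ be the average loss computed from the rounded losses $\tilde\ell_e=\lceil n\ell_e\rceil/n$. Then $L\le\tilde L\le L+1/n$.

**Proposition 5.** In stepwise addition, for $n\le t<N$,
$$
\sqrt{\mathbb E\,b_{S_t,\rho_t}(x_{t+1})}\le\sqrt{\mathbb E\tilde L_{S_t}(\rho_t)}+C\sqrt{\frac{d^3\log^4t}{\min\{t,N-t\}}}.
$$

Step $t$ has weight $r/(t+1)$ in the average loss, so these errors are summable. Set
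$$
\Delta_n=C_0\frac{d^3\log^5n}{n}
$$
for a sufficiently large absolute constant $C_0$.

**Theorem 6.** For each of the four geometries, all admissible losses, and any method of choosing $\rho_n$,
$$
\sqrt{\mathbb EL_{\mathcal X}(\rho_N)}\le\sqrt{\mathbb EL_{S_n}(\rho_n)}+\sqrt{\Delta_n}.
$$

**Convergence Rate.** Starting from a nearly optimal fit of the subsample gives our main estimate.

**Theorem 7.** For each of the four geometries and all admissible losses,
$$
0\le\mathrm{Opt}-\mathbb E\,\mathrm{Opt}(S_n)\le2\sqrt{\Delta_n\mathrm{Opt}},
$$
and
$$
\mathbb E|\bar L-\mathrm{Opt}|\le C\sqrt{\frac{\mathrm{Opt}}{nB}}+2\sqrt{\Delta_n\mathrm{Opt}}.
$$

### 3.2 Lower Bounds

The bias bound is tight up to logarithms for optima ranging from order $1/n$ to a constant. Moreover, no estimator can use substantially fewer objects.

**Theorem 8.** Consider the Hamming loss.

1. In the ultrametric geometry, for all integers $1\le k\le n/3$, there are arbitrarily large datasets with $\mathrm{Opt}=\Theta(1/k)$ and
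$$
\mathrm{Opt}-\mathbb E\,\mathrm{Opt}(S_n)\ge c\sqrt{\mathrm{Opt}/n}.
$$
2. Fix any of the four geometries and $0<\epsilon,\eta\le1/8$. Suppose an algorithm reads only dissimilarities among $n$ adaptively chosen objects. If, on every dataset, it estimates $\mathrm{Opt}$ within $\eta\max\{\mathrm{Opt},\epsilon\}$ with probability at least $2/3$, then $n\ge c/(\eta^2\epsilon)$.

## 4 Applications

Below, $0<\epsilon,\eta<1$. If the prescribed $n$ exceeds $N$, we use the whole dataset.

### 4.1 Tolerant Testing

Choose $n$ so that $\Delta_n\le c\eta^2\epsilon$. Theorem 7 with $B=1$ and Markov's inequality give the following.

**Corollary 9.** For some $n=\tilde O(d^3/(\eta^2\epsilon))$, with probability at least $2/3$,
$$
|\mathrm{Opt}(S_n)-\mathrm{Opt}|\le\eta\max\{\mathrm{Opt},\epsilon\}.
$$

By Theorem 8, the sample complexity of this task for the Hamming loss is $\tilde\Theta(1/(\eta^2\epsilon))$ in every fixed dimension. In particular, $\tilde O(1/\epsilon)$ objects distinguish data within distance $\epsilon/2$ of a tree metric from data at distance at least $\epsilon$. This is the order obtained by Bao et al. (2025) for testing without tolerance.

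### 4.2 Fitting the Whole Dataset

Suppose that $\rho_n$ is computed by an $\alpha$-approximation algorithm, so that $\mathbb EL_{S_n}(\rho_n)\le\alpha\,\mathrm{Opt}$. Apply Theorem 6 and the inequality $(\sqrt a+\sqrt\Delta)^2\le(1+\eta)a+2\Delta/\eta$.

**Corollary 10.** For some $n=\tilde O(d^3/(\eta\epsilon))$, stepwise addition reads at most $\binom nr+4nN$ losses and satisfies
$$
\mathbb EL_{\mathcal X}(\rho_N)\le(1+\eta)\alpha\,\mathrm{Opt}+\epsilon.
$$

For trees and ultrametrics with the Hamming loss, each insertion takes polynomial time. By Lemma 11 below, it suffices to enumerate the faces of polynomially many planar line arrangements. Enumerating charts and hyperplane arrangements likewise gives $\alpha=1$ in $n^{O(n)}$ arithmetic operations. Alternatively, for ultrametrics, one may use the polynomial-time algorithm of Cohen-Addad et al. (2022), which has constant $\alpha$.

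## 5 Discussion

We determined, up to logarithmic factors, how many objects are needed to measure how well a tree, a hierarchy, or a Euclidean or hyperbolic space of fixed dimension fits a dataset. The geometry enters the upper bounds only through a polynomial description of one-point extensions.

We have not removed the logarithmic factors, and we do not claim that the factor $d^3$ is optimal. Our lower bounds count objects. The optimal number of individual dissimilarities that must be read remains open.

# Supplementary Materials

## A Background on Sign Patterns and Deviation Bounds

We use three published results. A *cell* of a family of real polynomials is a connected component of a set on which all their signs are fixed.

**Fact A** (Basu et al., 2006, Chapter 7). A family of $s\ge1$ polynomials of degree at most $D\ge1$ in $p$ variables has at most $(CsD)^p$ cells.

**Fact B** (block elimination; Basu et al., 2006, Section 14.1). Let $\mathcal P$ consist of $s$ polynomials of degree at most two in $(z,y)\in\mathbb R^p\times\mathbb R^k$. There is a family $\mathcal Q$ of at most $(2s)^{Ck}$ polynomials in $z$, of degree at most $2^{Ck}$, with the following property. The set of sign vectors taken by $\mathcal P(z,\cdot)$ on $\mathbb R^k$ is constant as $z$ ranges over a cell of $\mathcal Q$.

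For trees and ultrametrics, the polynomials are affine and $k=2$. In that case Fact B follows from two rounds of Fourier–Motzkin elimination.

**Fact C** (the Vapnik–Chervonenkis relative deviation bound; Boucheron et al., 2005, Theorem 5.1). Suppose a class of $\{0,1\}$-valued functions takes at most $\Pi$ patterns on any $2m$ points. Let $P_m$ be the empirical measure of $m$ independent draws from $P$. Then, for $x>0$,
$$
\mathbb P\left(\sup_g\frac{Pg-P_mg}{\sqrt{Pg}}>x\right)\le4\Pi e^{-mx^2/4}.
$$

## B Technical Proofs for the Geometries

**Lemma 11.** Each of the four geometries has the following properties.

(a) If $\emptyset\ne A\subseteq S$ and $\rho\in\mathcal G(S)$, then the extensions of $\rho|_A$ are exactly the restrictions of the extensions of $\rho$.

(b) If $|A|=M$, then $\mathcal G(A)$ is covered by at most $(2M)^{3M}$ *charts*. In a chart, each fit is described by a vector $z\in\mathbb R^{2dM}$, and its $\kappa$-distances are fixed integer polynomials in $z$ of degree at most two.

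(c) Each chart has at most $2M^2$ *pieces*. A piece consists of at most three polynomial constraints on $(z,y)$, where $y\in\mathbb R^{d+1}$, together with polynomials $q_x(z,y)$ for $x\in A$. All these polynomials have degree at most two. The extensions of the fit described by $z$ are exactly those given by $\kappa(\gamma(*,x))=q_x(z,y)$, for some piece and some $y$ satisfying its constraints.

*Proof.* We add unused coordinates to $z$ and $y$ where needed.

*Trees.* Given a tree realizing $\rho$, attaching a segment of length $h\ge0$ at any point produces an extension.

Conversely, realize an extension $\gamma$ in some tree. Let $o$ be the point nearest to $*$ in the subtree spanned by the old objects, and let $h$ be its distance from $*$. The point $o$ lies on the path between two old objects $a,a'$, possibly equal, at some distance $\tau$ from $a$. Then
$$
\gamma(*,x)=h+\max\{\rho(a,x)-\tau,\ \rho(a',x)-\rho(a,a')+\tau\}.
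$$
This formula involves the tree only through $\rho$. The same choice of $a,a',\tau,h$ therefore reproduces $\gamma$ in every tree realizing $\rho$. Since a tree realizing a fit of $S$ also realizes its restriction to $A$, we obtain (a).

Every fit of $A$ is realized on a tree with exactly $2M$ vertices, if edges of length zero are allowed. A chart is such a tree together with a map from $A$ to its vertices, and $z$ lists the edge lengths. Cayley's formula gives (b). For (c), a piece selects an edge $i$ and takes $y=(\tau,h)$, subject to $0\le\tau\le z_i$ and $h\ge0$. All distances are linear in $(z,y)$.

*Ultrametrics.* For any old object $a$ and any $h\ge0$, the formula
$$
\gamma(*,x)=\max\{h,\rho(a,x)\}
$$
defines an extension. Every extension has this form, with $a$ an object nearest to $*$ and $h=\gamma(*,a)$. This proves (a).

In an ultrametric, each distance equals the largest edge weight on the corresponding path in a minimum spanning tree. A chart is a spanning tree of $A$ with an ordering of its edges, whose weights satisfy $0=z_0\le z_1\le\dots\le z_{M-1}$. There are at most $M^MM!$ charts, and in a given chart each distance is a fixed coordinate. A piece selects $a$ and an interval $z_j\le h\le z_{j+1}$, with no upper constraint when $j=M-1$. Each new distance is then either $h$ or a fixed coordinate of $z$.

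*Euclidean and hyperbolic spaces.* Isometries between finite subsets extend to the whole space. Hence every extension can be realized by adding a point to any given realization, which proves (a). For (b) and (c), use one chart and one piece, with $z$ and $y$ the coordinates of the points. Squared Euclidean distances are quadratic. In the hyperboloid model, $\cosh(\rho/R)$ is minus the Lorentz product, and the constraints are $\langle y,y\rangle=-1$ and $y_0>0$. ∎

*Proof of Lemma 2.* We have $M=|A|\le3m$. Fix a chart, a piece and an object $u$. By admissibility, there are at most $3m+3$ polynomials of degree at most two in $(z,y)$ whose signs determine both whether $y$ satisfies the constraints and the outcomes of all $m$ tests.

For fixed $z$, Fact A allows at most $(Cm)^{d+1}$ sign vectors. Summing over the pieces proves the first claim.

For the second claim, fix a chart and apply Fact B for every piece and every $u\in W$. This yields at most $w(2m)^{Cd}$ polynomials of degree at most $2^{Cd}$ in at most $6dm$ variables. For fits whose parameters lie in the same cell of these polynomials, all the sets $\Sigma_u(\rho)$ agree. By Fact A, there are at most $(2mw)^{Cd^2m}$ cells. Multiplying by the number of charts changes only $C$. ∎

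## C Technical Proofs for the Upper Bounds

### C.1 Variance Estimation

*Proof of Lemma 1.* Put $\lambda=L_{\mathcal X}(\rho)$. The variance is at most $\lambda$, so we may assume $n\ge32$. Cut $k=\lfloor n/r\rfloor$ disjoint blocks $e_1,\dots,e_k$ of size $r$ from $x_1,\dots,x_n$. Then $L_{S_n}(\rho)$ is the conditional expectation of $\frac1k\sum_i\ell_{e_i}(\rho)$ given $S_n$.

Two independent uniform $r$-subsets are disjoint with probability at least $1-16/N$. Hence $\mathbb E[\ell_{e_1}\ell_{e_2}]\le\lambda^2(1+32/N)$. The variance is therefore at most $\lambda/k+32\lambda^2/N\le C\lambda/n$. ∎

### C.2 Bias Estimation

*Proof of Lemma 3.* Write $P=P_S$ and $g_\gamma=g_{u,\gamma}$, and let
$$
Z=\sup_\gamma\frac{(Pg_\gamma-P_mg_\gamma)_+}{\sqrt{Pg_\gamma}}.
$$
By the first part of Lemma 2, Fact C applies with $\Pi=(4m)^{Cd}$. Integrating the tail gives $\mathbb EZ^2\le Cd\log(2m)/m$. By the definition of $Z$, every $\gamma$ satisfies
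$$
\sqrt{Pg_\gamma}\le\sqrt{P_mg_\gamma}+Z.\tag{2}
$$
Taking $\gamma=\hat\gamma$ gives $\sqrt b\le\sqrt{\hat b}+Z$, and hence $(b-\hat b)_+\le2Z\sqrt b$.

Now let $\gamma_0$ attain $b$. Since $\hat b\le P_mg_{\gamma_0}$, we have $\mathbb E(\hat b-b)_+^2\le b/m$ and $\mathbb E\hat b\le b$. The two one-sided bounds prove the first claim. The second follows from (2) with $\gamma=\hat\gamma$, Minkowski's inequality and $\mathbb E\hat b\le b$. ∎

*Proof of Lemma 4.* Identify functions with their vectors of values at $u_1,\dots,u_s$. For $m\le2w$, let $\mathcal N_m$ be the set of all vectors
$$
\Big(\min_{\xi\in\Sigma_{u_i}(\rho)}\frac1m\sum_{j=1}^m\xi_j\Big)_{i\le s}
$$
obtained from a sequence of $m$ tests on $W$ and a fit $\rho$ of the objects occurring in them. There are at most $(nw^3)^m\le w^{4m}$ sequences. The second part of Lemma 2 therefore gives
$$
\log|\mathcal N_m|\le Cd^2m\log w.\tag{3}
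$$

Fix $b=b_{S,\rho}\in\mathcal B_W$, and put $\beta=\sum_ib(u_i)$. Draw $m$ tests from $P_S$ and use the same tests for every $u_i$. By Lemma 11(a), the resulting vector $\hat b$ belongs to $\mathcal N_m$. By Lemma 3,
$$
\mathbb E\|\hat b-b\|_2^2\le V\beta/m,\qquad\text{where }V=Cd\log w\ge1.
$$
Let $J=\lceil\log_2s\rceil$. For $0\le j\le J$, we can thus choose $b_j\in\mathcal N_{2^j}$ with $\|b-b_j\|_2^2\le V\beta2^{-j}$. This inequality also holds for $b_{-1}=0$, because $\|b\|_2^2\le\beta$. Consequently,
$$
\|b_j-b_{j-1}\|_2\le3\sqrt{V\beta2^{-j}},\qquad|\langle\sigma,b-b_J\rangle|\le\sqrt s\,\|b-b_J\|_2\le\sqrt{V\beta}.
$$

Set $\mathcal N_{1/2}=\{0\}$. Let $X_j$ be the maximum of $|\langle\sigma,x\rangle|/\|x\|_2$ over the difference set $\mathcal N_{2^j}-\mathcal N_{2^{j-1}}$. Hoeffding's inequality, a union bound and (3) give $\mathbb EX_j^2\le Cd^22^j\log w$. Telescoping yields
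$$
|\langle\sigma,b\rangle|\le Y\sqrt\beta,\qquad Y=\sqrt V\Big(1+3\sum_{j=0}^J2^{-j/2}X_j\Big).
$$
The variable $Y$ does not depend on $b$. By Minkowski's inequality,
$$
\mathbb EY^2\le CV(J+2)^2d^2\log w\le Cd^3\log^4w.\qquad∎
$$

*Proof of Proposition 5.* Let $s=\min\{t,N-t\}$. Given $(S_t,\rho_t)$, draw $u_1,\dots,u_s$ without replacement from $S_t$. Independently draw $u'_1,\dots,u'_s$ without replacement from its complement. Put $W=S_t\cup\{u'_1,\dots,u'_s\}$, so that $n\le|W|\le2t$. Define
$$
I(b)=\sum_ib(u_i),\qquad G(b)=\sum_ib(u'_i),\qquad T=\sup_{b\in\mathcal B_W}\frac{|G(b)-I(b)|}{\sqrt{G(b)+I(b)}}.
$$

The variable $T$ depends only on $(W,u,u')$. This triple is a uniform $(t+s)$-subset with $2s$ distinct marked elements, so its law is invariant under exchanging any $u_i$ with $u'_i$. Such exchanges preserve $\mathcal B_W$ and the denominator. We may therefore insert independent signs in the numerator. Applying Lemma 4 to $u$ and to $u'$ gives $\mathbb ET^2\le Cd^3\log^4t$.

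Now take $b=b_{S_t,\rho_t}$, which lies in $\mathcal B_W$. Then $\sqrt{G(b)}\le\sqrt{I(b)}+T$, and Minkowski's inequality gives
$$
\sqrt{\mathbb EG(b)}\le\sqrt{\mathbb EI(b)}+\sqrt{\mathbb ET^2}.\tag{4}
$$
Given $(S_t,\rho_t)$, the object $x_{t+1}$ is uniform on the complement of $S_t$. Thus $\mathbb EG(b)=s\,\mathbb Eb(x_{t+1})$.

It remains to bound $\mathbb EI(b)$. Averaging $\mathbf 1\{\ell_e>\theta\}$ over the $n$ thresholds gives $\tilde\ell_e$. For $u\in S_t$, placing $*$ at the position of $u$ is an extension, and tests containing $u$ contribute zero. Hence $b(u)$ is at most the average of $\tilde\ell_e(\rho_t)$ over the $r$-subsets $e\subseteq S_t$ containing $u$. Averaging over $u$ gives $\mathbb EI(b)\le s\,\mathbb E\tilde L_{S_t}(\rho_t)$. Divide (4) by $\sqrt s$. ∎

*Proof of Theorem 6.* Let $a_t=\mathbb E\tilde L_{S_t}(\rho_t)$. A fraction $r/(t+1)$ of the $r$-subsets of $S_{t+1}$ contain $x_{t+1}$. Their average rounded loss is $P_{S_t}g_{x_{t+1},\hat\gamma}$, where $\hat\gamma$ is the chosen extension.

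Apply Lemma 3 conditionally on $(S_t,\rho_t,x_{t+1})$, and then apply Minkowski's inequality and Proposition 5. This gives
$$
a_{t+1}\le\Big(1-\frac r{t+1}\Big)a_t+\frac r{t+1}(\sqrt{a_t}+\zeta_t)^2,\tag{5}
$$
where $\zeta_t$ is the sum of $\sqrt{v_{m_t}}$ and the error term in Proposition 5. Our choice of $m_t$ implies $v_{m_t}\le Cd\,\frac{\log n}{n}(t/N)^{1/4}$. Thus
$$
\zeta_t^2\le Cd^3\left(\frac{\log^4t}{t}+\frac{\log^4N}{N-t}\mathbf 1\{t>N/2\}+\frac{\log n}{n}\Big(\frac tN\Big)^{1/4}\right).
$$
Sum over $n\le t<N$, using $(\log N)^k/N\le C(\log n)^k/n$ for $k=4,5$. We obtain
$$
E_1:=\sum_t\frac{r\zeta_t}{t+1}\le Cd^{3/2}\frac{\log^2n}{\sqrt n},\qquad E_2:=\sum_t\frac{r\zeta_t^2}{t+1}\le Cd^3\frac{\log^5n}{n}.
$$

Let $a^*=\max_{n\le t\le N}a_t$. Summing (5) gives $a^*\le a_n+2E_1\sqrt{a^*}+E_2$, and therefore
$$
\sqrt{a_N}\le\sqrt{a^*}\le\sqrt{a_n}+2E_1+\sqrt{E_2}.
$$
The theorem follows from $L\le\tilde L\le L+1/n$. ∎

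*Proof of Theorem 7.* Restricting fits of $\mathcal X$ to $S_n$ gives $\mathbb E\,\mathrm{Opt}(S_n)\le\mathrm{Opt}$. Applying Theorem 6 to initial fits arbitrarily close to optimal gives
$$
\sqrt{\mathrm{Opt}}-\sqrt{\mathbb E\,\mathrm{Opt}(S_n)}\le\sqrt{\Delta_n}.
$$
Multiply by the sum of the two square roots, which is at most $2\sqrt{\mathrm{Opt}}$. This proves the bias bound. Substituting it and Lemma 1 into (1), and letting $L_{\mathcal X}(\rho)$ decrease to $\mathrm{Opt}$, proves the second claim. ∎

## D Technical Proofs for the Lower Bounds

*Proof of Theorem 8(1).* Divide $\mathcal X$ into $k$ blocks, each consisting of three groups of size $N/(3k)$. Let $\delta$ equal $0$ within groups and $3$ between blocks. Between the three groups of a block, let it take the values $1,1,2$.

Suppose a subset contains $x,y,z$ objects from the three groups of a block. Every triple meeting all three groups violates the ultrametric inequality. If $xyz>0$, the fractions of changed entries in the three pairs of groups must therefore sum to at least one. In all cases, at least $\min\{xy,yz,xz\}$ entries of the block must change. This number suffices, since changing any one of the three values appropriately repairs the block.

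It follows that $\mathrm{Opt}=2N/(9k(N-1))$. For the counts in a random subsample, $k\,\mathbb E[xy]/\binom n2=\mathrm{Opt}$. Hence the bias equals
$$
\frac{k}{\binom n2}\,\mathbb E\Big[\frac{xy+yz+xz}{3}-\min\{xy,yz,xz\}\Big]\ge\frac{k}{3\binom n2}\,\mathbb E|H|,\qquad H=x(y-z).
$$

As $N\to\infty$, the counts become multinomial with mean $\lambda=n/(3k)\ge1$. In this limit, given $x$ and $y+z$, the difference $y-z$ is a sum of $y+z$ independent signs. Thus
$$
\mathbb EH^2=\mathbb E[x^2(y+z)]\ge c\lambda^3,\qquad\mathbb EH^4\le3\,\mathbb E[x^4(y+z)^2]\le C\lambda^6.
$$
Hölder's inequality gives $\mathbb E|H|\ge(\mathbb EH^2)^{3/2}/(\mathbb EH^4)^{1/2}\ge c\lambda^{3/2}$. For large $N$, the bias is therefore at least $c/\sqrt{kn}$. ∎

*Proof of Theorem 8(2).* Mark each object independently with probability $p$. Give each pair containing a marked object an independent uniform dissimilarity in $[1,2]$, and give all other pairs dissimilarity zero.

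Almost surely, the images under $\kappa$ of the random entries are algebraically independent over $\mathbb Q$. By Lemma 11(b), the $\kappa$-distances of any fit lie in a field of transcendence degree at most $2dN$. A fit therefore matches at most $2dN$ random entries. The zero fit matches all the other entries. Hence, as $N\to\infty$, $\mathrm{Opt}$ converges in probability to $2p-p^2$.

Take $p_0=\epsilon$ and $p_1=(1+8\eta)\epsilon\le1/4$. The two limits differ by at least $12\eta\epsilon$, while the permitted error is at most $4\eta\epsilon+o(1)$ in each case. The algorithm thus distinguishes $p_0$ from $p_1$ with probability at least $2/3-o(1)$.

Everything the algorithm observes can be simulated, without knowing $p$, from the marks of the objects it inspects. These are at most $n$ independent Bernoulli variables, even when the objects are chosen adaptively. The Kullback–Leibler divergence between the two cases is at most
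$$
n\,\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le Cn\eta^2\epsilon.
$$
By Pinsker's inequality it must be at least $2/9-o(1)$, which proves the claim. ∎
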